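# Sum-of-Squares Bandits: Kernel-Free Regret via Sparse Chaining Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit minimization of a sum of $N$ squared independent stationary Gaussian processes on $\mathbb R^D$. Existing regret bounds for this objective grow with the metric entropy and the information gain of the kernel. We show that neither quantity is needed. If $N\le D$ and the processes are observed separately, regret $\log^{2+o(1)}T$ is achievable for every continuous kernel vanishing at infinity, with constants independent of the kernel and of $D$. If only the sum is observed and $N\le D+1$, the optimal regret has exact order $\sqrt T$ for every such kernel. For Matérn kernels we determine the optimal exponent for all $N$, $D$ and smoothness, in both observation models. Smooth priors turn out to be the hardest.

## 1 Introduction

Calibrating a simulator or matching a target vector leads to an objective of the form $f=-\sum_{i\le N}g_i^2$. Contal and Vayatis (2016) brought this objective into the theory of Gaussian process bandits (Srinivas et al., 2012). They modeled the $g_i$ as independent Gaussian processes, observed separately. They then ran an upper confidence bound algorithm on a chaining tree covering the search space. Under a metric entropy condition their regret is of order $\sqrt{T\gamma_T}+\gamma_T$ up to logarithms, where $\gamma_T$ is the maximal information gain.

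Separate observation of the outputs has since become a standard technique (Astudillo and Frazier, 2019; Uhrenholt and Jensen, 2019), and Ye et al. (2026) study when it helps. The bounds we know for such nonlinear objectives still involve $\gamma_T$, as in the $O(\gamma_T\sqrt T)$ bound of Xu et al. (2023) for RKHS components. For a single Gaussian process, Iwazaki (2025) obtains $\tilde O(\sqrt T)$ under sufficient smoothness. In all these bounds, a richer process is a harder one.

A sum of squares gives reason to doubt this. Its target value, zero, lies in the bulk of the distribution, so a richer process offers more chances to reach it. We therefore ask two questions. *Does this problem require any upper bound on the complexity of the kernel? And what are the separated observations worth?*

The answer to the first question is no. A *lower* bound on the growth of the kernel's metric balls suffices, and the Brunn–Minkowski inequality supplies one for every stationary kernel vanishing at infinity. This includes kernels whose paths are unbounded on every cube.

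For the second question, take a Matérn kernel of smoothness $\nu\ne1$ and put $\kappa=N-D/\min(\nu,1)$. The optimal expected regret on $\mathbb R^D$ has the following order.

| | separated observations | scalar observations |
|---|---|---|
| $\kappa\le0$ | between $\log T$ and $\log^{2+o(1)}T$ | $\sqrt T$ |
| $0<\kappa<2$ | $T^{\kappa/(\kappa+2)}$ | $\sqrt T$ |
| $\kappa=2$ | $\sqrt T$ | between $\sqrt T$ and $\sqrt T\log^{1/2+o(1)}T$ |
| $\kappa>2$ | $T^{\kappa/(\kappa+2)}$ | $T^{\kappa/(\kappa+2)}$ |

Thus separated observations improve the exponent exactly when $\kappa<2$. Two entries have a logarithmic gap, which we do not close in general. We do show that $\log^2T$ is necessary for two Ornstein–Uhlenbeck processes. When $\kappa<0$, the upper bounds also hold with high probability on a large fixed cube, where they improve on the bound of Contal and Vayatis.

The exponent $\kappa$ is classical in the theory of hitting probabilities, as is the energy method we use to show that near-zeros exist (Kahane, 1985; Biermé et al., 2009). Rates of the form $\max(\sqrt T,T^{b/(1+b)})$ are known for infinitely many independent arms (Berry et al., 1997; Wang et al., 2008). Our contribution concerns the cost of *finding* a near-zero. For worst-case Lipschitz maps with $N=D\ge2$, accuracy $\varepsilon$ costs a power of $1/\varepsilon$ evaluations (Hirsch et al., 1989). For a regular one-dimensional root, logarithmic regret goes back to Lai and Robbins (1979). Montanari and Subag (2026) study smooth random systems in the different limit $N,D\to\infty$.

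Section 2 sets up the problem. Section 3 introduces the search procedure and its trees. Section 4 derives the regret bounds, and Section 5 gives the lower bounds.

## 2 Sum-of-Squares Bandits Framework

Let $k$ be a continuous stationary covariance on $\mathbb R^D$ with $k(0)=1$ and $k(x)\to0$ as $|x|\to\infty$. Every kernel in this paper is of this kind. Let $g=(g_1,\dots,g_N)$ consist of independent centered Gaussian processes with covariance $k$, in a measurable and separable version. Set $f=-\|g\|^2$.

An algorithm knows $k$, the noise level $\eta>0$ and the horizon $T\ge16$. At round $t$ it chooses $x_t$ in a domain $\mathcal X$ and receives one of the following:

- a *separated* observation $y_t=g(x_t)+e_t$, with $e_t\sim\mathcal N(0,\eta^2I_N)$;
- a *scalar* observation $y_t=f(x_t)+e_t$, with $e_t\sim\mathcal N(0,\eta^2)$.

The noises are independent of each other and of $g$. The *loss* of a query is $\|g(x_t)\|^2$, and the regret satisfies
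$$R_T=T\sup_{\mathcal X}f-\sum_{t\le T}f(x_t)\le\sum_{t\le T}\|g(x_t)\|^2 .$$
Unless stated otherwise, $\mathcal X=\mathbb R^D$. Distant values are asymptotically independent, so $\sup f=0$ almost surely and the inequality is an equality. We write $\mathcal R_T^{\rm sep}$ and $\mathcal R_T^{\rm sca}$ for the infimum of $\mathbb ER_T$ over algorithms in the two models.

**Posterior variances.** By Bayes' formula, adaptively chosen points may be treated as fixed when computing a posterior. In a Gaussian family, observing $m$ variables of variance at most $v$, with noise variance $\eta^2$, gives
$$\text{posterior variance}\ \ge\ \frac{\text{prior variance}}{1+mv/\eta^2}\tag{1}$$
for every variable of the family. Indeed, the posterior covariance in feature space is $(I+\eta^{-2}\sum_s\phi_s\otimes\phi_s)^{-1}$, with $\|\phi_s\|^2\le v$.

## 3 Thinning the Search Space via Sparse Trees

### 3.1 The Stochastic Roughness of the Process

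Up to a factor 2, the metric that Contal and Vayatis attach to $f$ is
$$d(x,y)=\sqrt{1-k(x-y)^2}.$$
It is a multiple of the canonical metric of the kernel $k^2$. Let $B(x,r)$ be its closed balls and $V(r)$ their Lebesgue volume. For $0<r<1$ these balls are compact and have positive volume.

We say that $k$ has *growth exponent* $Q\ge1$, with constant $A\ge1$, if
$$V(s)\le A\,(s/r)^Q\,V(r)\qquad\text{for }0<s\le r\le\tfrac12 .\tag{2}$$

**Lemma 1 (Growth is automatic).** *Every kernel satisfies (2) for each $Q\in[1,D]$, with $A=2^Q$.*

*Proof.* Let $m=\lfloor r/s\rfloor\ge r/(2s)$. By translation invariance and the triangle inequality, the $m$-fold Minkowski sum of $B(0,s)$ lies in $B(0,r)$. The Brunn–Minkowski inequality for compact sets gives $V(r)\ge m^DV(s)\ge m^QV(s)$. ∎

Rough kernels have larger exponents. For a Matérn kernel with $\nu\ne1$, we have $d(0,x)\asymp|x|^{\min(\nu,1)}$ near the origin, so (2) holds with $Q=D/\min(\nu,1)$.

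### 3.2 A Tree of Successive Eliminations

Put $r_j=10^{-j-1}$. A *tree of depth $n$* consists of finite sets $\mathcal T_0,\dots,\mathcal T_n\subset\mathbb R^D$ and parent maps $p:\mathcal T_{j+1}\to\mathcal T_j$ with $d(x,p(x))\le13r_j$. Several roots are allowed. The *energy* of a probability measure $w$ on the leaves $\mathcal T_n$ is
$$\mathcal E=\sum_{x,x'\in\mathcal T_n}w(x)w(x')\Big(\frac{1+r_n^2}{d(x,x')^2+r_n^2}\Big)^{N/2}.$$

Let $\beta=0$ for separated observations and $\beta=2$ for scalar ones. For a constant $\lambda\ge1$, put
$$s_j=1+\lfloor\eta^2r_j^{-2-\beta}\rfloor,\qquad\lambda_j=\lambda\sqrt{\log\big(3+\min(j,n-j)\big)} .$$
To *test* $x\in\mathcal T_j$, query it $s_j$ times and form the average $\bar y$. Estimate $\|g(x)\|$ by $\|\bar y\|$ in the separated model and by $\sqrt{(-\bar y)_+}$ in the scalar model. The node *passes* if the estimate is at most $\lambda_jr_j$.

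The *search* tests the roots, and then recursively the children of every node that passes. It *succeeds* if a tested leaf passes, and returns the first such leaf $\hat x$.

**Theorem 2 (Search bound).** *For each $\delta\in(0,1)$ there are $\lambda=\lambda(N,\delta)$ and $C=C(N,\eta,\delta)$ with the following property. For every tree with $|\mathcal T_j|\le a_jr_j^{-N}$ and every $w$:*

1. *the search succeeds with probability at least $(1-\delta)^2/\mathcal E$;*
2. *its expected total loss is at most $C\sum_ja_jr_j^{-\beta}\lambda_j^{N+2}$;*
3. *it tests at most $C\sum_ja_j\lambda_j^{N}$ nodes in expectation;*
4. *$\mathbb E\big[\|g(\hat x)\|^2\,\mathbf 1_{\rm success}\big]\le Ca_nr_n^2$.*

*The statement also holds for $\eta=0$.*

The proof is in Appendix A. Pruned search in trees with independent weights goes back to Karp and Pearl (1983). Here no independence between levels is available. We use instead a size-biasing argument in the manner of Lyons et al. (1995).

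### 3.3 Geometric Construction of the Tree

The number $a_j$ is roughly the expected number of survivors at depth $j$. A covering tree would force it to follow the metric entropy. Our tree need not cover anything, so we can prescribe $a_j$.

**Theorem 3 (Sparse trees).** *Assume (2). Let $a_0=1$ and $10^{1/2-N}\le a_{j+1}/a_j\le10^{Q-N}$ for $j<n$. There are a tree of depth $n$ inside $B(0,1/9)$ and a probability measure on its leaves such that*
$$|\mathcal T_j|\le Ca_jr_j^{-N},\qquad\mathcal E\le C\sum_{j=0}^n\frac1{a_j},\qquad C=C(N,Q,A).$$

The proof, in Appendix B, is a variant of Frostman's construction on the net hierarchy of Christ (1990). It is arranged to need no doubling condition, since a general kernel satisfies none.

## 4 Regret Bounds for Bandit Algorithms

Write $\Lambda_T=(\log\log T)^{N/2+1}$.

### 4.1 Results on the Whole Space

**Theorem 4 (Kernel-free regret).** *Assume (2) and let $\kappa=N-Q$. With $C=C(N,\eta,Q,A)$,*
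$$\mathcal R_T^{\rm sep}\le C\begin{cases}\Lambda_T\log^2T&\kappa\le0,\\ T^{\kappa/(\kappa+2)}&\kappa>0,\end{cases}\qquad\qquad\mathcal R_T^{\rm sca}\le C\begin{cases}\sqrt T&\kappa<2,\\ \sqrt{\Lambda_TT\log T}&\kappa=2,\\ T^{\kappa/(\kappa+2)}&\kappa>2.\end{cases}$$
*In particular, these bounds hold for every kernel with $\kappa=N-D$ and $C=C(N,\eta)$.*

*Proof.* Take a tree from Theorem 3 and $\delta=1/2$. Search translates of this tree one after another. After the first success, query $\hat x$ until time $T$.

At most $T$ translates are used. Let $G$ be the vector of values of $g$ on them. Since $\eta>0$, the function $\mathbb E[R_T\mid G]$ is continuous in $G$, and it is at most $T\|G\|^2$. As the translates move apart, the covariance of $G$ tends to a block diagonal one. Hence $\mathbb ER_T$ tends to its value for independent copies.

For independent copies, Wald's identity and Theorem 2 give
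$$\mathcal R_T\le C\Big(\sum_j\frac1{a_j}\Big)\Big(\sum_ja_jr_j^{-\beta}\lambda_j^{N+2}+Ta_nr_n^2\Big).\tag{3}$$
Choose $a_j=10^{-bj}$, with $b=\max(\kappa,0)$ in the separated model and $b=\max(\kappa,\frac12)$ in the scalar model. Theorem 3 applies because $\kappa\le b\le N-\frac12$. For each $c>0$, the sums $\sum_j10^{-cj}\lambda_j^{N+2}$ and $\sum_j10^{-c(n-j)}\lambda_j^{N+2}$ are bounded uniformly in $n$. Writing $r=r_n$, and using $n\le C\log T$, we obtain:

| case | order of (3) | order of $r$ |
|---|---|---|
| $b=\beta=0$ | $n^2\Lambda_T+nTr^2$ | $T^{-1/2}$ |
| $b>\beta$ | $r^{-b}+Tr^2$ | $T^{-1/(b+2)}$ |
| $0<b<\beta=2$ | $r^{-2}+Tr^2$ | $T^{-1/4}$ |
| $b=\beta=2$ | $n\Lambda_Tr^{-2}+Tr^2$ | $(\Lambda_T\log T/T)^{1/4}$ |

These are the stated bounds. For the last claim, use Lemma 1 with $Q=\min(D,N)$. ∎

### 4.2 Results for Bounded Domains and Exact Evaluations

**Theorem 5 (Fixed cube).** *Assume (2) with $Q>N$, which holds for every kernel when $D>N$. For each $\delta\in(0,1)$ there is a length $L$, independent of $T$, such that the following holds whenever $\mathcal X$ contains a cube of side $L$. For every $T$ there are algorithms achieving, with probability at least $1-\delta$,*
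$$R_T\le C\Lambda_T\log^2T\quad\text{(separated)},\qquad R_T\le C\sqrt T\quad\text{(scalar)},$$
*where $C=C(N,\eta,Q,A,\delta)$.*

*Proof.* Let $\theta=\min(Q-N,\frac12)$. In the separated model take $a_j=\min(10^{\theta j},n)$ and $r_n\asymp T^{-1/2}$. In the scalar model take $a_j=10^{\theta\min(j,n-j)}$ and $r_n\asymp T^{-1/4}$. In both cases Theorem 3 gives $\mathcal E\le C$.

Form the union of $J=\lceil2\mathcal E/\delta\rceil$ translates of the tree, and average their measures. Space the translates so that $d^{-N}\le1+\delta/2$ between different ones. Every tree lies in the fixed compact set $B(0,1/9)$, so the union fits in a cube independent of $T$. Its energy is at most $\mathcal E/J+1+\delta/2\le1+\delta$.

One search of the union therefore succeeds with probability at least $(1-\delta)^2/(1+\delta)\ge1-3\delta$. Afterwards, query $\hat x$. By parts 2 and 4 of Theorem 2, the expectation of the total loss on the success event has the stated order. Apply Markov's inequality and rescale $\delta$. ∎

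The length $L$ depends on $k$ and $\delta$. The theorem does not address small cubes, which may well contain no near-zero.

**Corollary 6 (Root finding).** *Assume (2), and let $\varepsilon\le1/16$. With exact evaluations of $f$ on $\mathbb R^D$, one can find a point with $\|g(x)\|\le\varepsilon$, with probability at least $1-\delta$, using*

- *$C\Lambda_{1/\varepsilon}\log^2(1/\varepsilon)$ evaluations if $N\le Q$;*
- *$C\varepsilon^{-(N-Q)}$ evaluations if $N>Q$.*

*Proof.* Take $a_j=10^{-j(N-Q)_+}$ and the least $n\ge1$ with $\lambda\sqrt{\log3}\,r_n\le\varepsilon$. Search $\lceil2\mathcal E/\delta\rceil$ translates as above. Apply Markov's inequality to part 3 of Theorem 2, and rescale $\delta$. ∎

In particular, every square stationary system ($N=D$) can be solved to accuracy $\varepsilon$ with polylogarithmically many evaluations.

## 5 Tightness Results

### 5.1 Lower Bounds for Every Kernel

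**Theorem 7.** *For every kernel, $\mathcal R_T^{\rm sep}\ge N\eta^2\log(1+T/\eta^2)$. If $T\ge\eta^2$, then $\mathcal R_T^{\rm sca}\ge N\eta\sqrt T/4$.*

*Proof.* In the separated model, (1) gives $\mathbb E\|g(x_t)\|^2\ge N/(1+(t-1)/\eta^2)$. Sum over $t$.

For the scalar model we adapt the van Trees argument (Gill and Levit, 1995) to a data-dependent direction. Assume $\rho=\mathbb ER_T<\infty$. Condition on the history before round $t$ and on $x_t$, and put $k_s=k(x_s-x_t)$.

Write $g_i=\xi_ik(\cdot-x_t)+g_i^\perp$, with $\xi_i=g_i(x_t)$. Under the prior, $\xi_i$ is independent of $g_i^\perp$ and of the other components. Given these, its posterior density is proportional to $e^{-U_i}$, where
$$U_i=\frac{\xi_i^2}2+\frac1{2\eta^2}\sum_{s<t}\big(y_s+\|g(x_s)\|^2\big)^2,\qquad U_i''=1+\frac1{\eta^2}\sum_{s<t}k_s^2\big(4g_i(x_s)^2+2e_s\big).$$
Integration by parts gives $\mathbb E[\xi_iU_i']=1$ and $\mathbb E[U_i'^2]=\mathbb E[U_i'']$. By Cauchy–Schwarz,
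$$N^2\le\mathbb E\|g(x_t)\|^2\cdot\sum_i\mathbb EU_i''.$$

Let $\psi$ be a feature map of $k^2$, so that $\|\psi(x)\|=1$. Whatever $x_t$ is, $|\sum_sk_s^2e_s|\le\|\sum_se_s\psi(x_s)\|$. The right side has mean at most $\eta\sqrt T$, by orthogonality of martingale increments. Summing over $t$,
$$N^2T\le\rho\,\big(N+4\rho/\eta^2+2N\sqrt T/\eta\big).$$
Write $\rho=cN\eta\sqrt T$. For $T\ge\eta^2$ we get $1\le3c+4c^2$, so $c\ge1/4$. ∎

Together with Theorem 4, this gives $\mathcal R_T^{\rm sca}\asymp\sqrt T$ for $N\le D+1$, uniformly over all kernels and dimensions.

### 5.2 A Matching Lower Bound for Matérn Kernels

**Theorem 8.** *Let $k$ be Matérn with smoothness $\nu$. Put $\alpha=\min(\nu,1)$ if $\nu\ne1$, and take any $\alpha\in(0,1)$ if $\nu=1$. Suppose $\kappa=N-D/\alpha>0$. Every algorithm, even one that observes $g(x_t)$ exactly, satisfies*
$$\mathbb ER_T\ge c\,T^{\kappa/(\kappa+2)},\qquad\Pr\Big[\min_{t\le T}\|g(x_t)\|\le\varepsilon\Big]\le CT\varepsilon^\kappa\quad(0<\varepsilon\le1),$$
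*where $c,C>0$ depend only on $k$, $N$ and $\alpha$.*

The difficulty is that an algorithm might steer toward regions where $g$ oscillates unusually fast, and so has more near-zeros. Appendix C shows that this gains only a constant factor.

Theorems 4, 7 and 8 prove the table of Section 1. They give the same exponents for $\nu=1$. For $N>D$, they also show that the worst value of $\mathcal R_T^{\rm sep}$ over all kernels has order $T^{(N-D)/(N-D+2)}$. Every Matérn kernel with $\nu>1$ attains this order, and every one with $\nu<1$ is strictly easier.

### 5.3 The Critical Case

**Theorem 9.** *Let $D=1$, $N=2$ and $k(x)=e^{-|x|}$. Then $\mathcal R_T^{\rm sep}\ge c\log^2T$ for large $T$, with $c=c(\eta)>0$.*

Here $Q=N$, so the power of $\log T$ in Theorem 4 cannot be lowered under its hypothesis. Appendix D shows that an algorithm must explore order $\log T$ intervals at each of order $\log T$ scales. We do not know whether $O(\log T)$ is achievable for every kernel when $N<Q$.

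## Appendix A Proof of Theorem 2 (Search Bound)

Draw the noise of every possible test in advance. At $x\in\mathcal T_j$ the estimate differs from $\|g(x)\|$ by at most $r_j\zeta_x$, where $\zeta_x$ is independent of $g$. In the separated model, $\zeta_x$ is the norm of a standard Gaussian vector of $\mathbb R^N$. In the scalar model it is $|\xi|^{1/2}$ for a standard Gaussian $\xi$, because $|\sqrt{(v+e)_+}-\sqrt v|\le\sqrt{|e|}$ for $v\ge0$.

**Success probability.** Let $\phi(v)$ be proportional to $e^{-\|v\|^2/(2r_n^2)}$, normalized so that $\mathbb E\phi(g(0))=1$. Put $Z=\sum_xw(x)\phi(g(x))$. A Gaussian integral gives
$$\mathbb E\big[\phi(g(x))\phi(g(x'))\big]=\Big(1-\frac{k(x-x')^2}{(1+r_n^2)^2}\Big)^{-N/2}\le\Big(\frac{1+r_n^2}{d(x,x')^2+r_n^2}\Big)^{N/2}.$$
Hence $\mathbb EZ^2\le\mathcal E$.

For a leaf $x$, let $\Pr_x$ have density $\phi(g(x))$. Under $\Pr_x$ the noises are unchanged, and the $g_i$ are still independent and centered Gaussian. The ancestor $z$ of $x$ at depth $j$ satisfies $d(x,z)\le15r_j$, so
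$$\operatorname{Var}_xg_i(z)=1-\frac{k(x-z)^2}{1+r_n^2}\le d(x,z)^2+r_n^2\le226\,r_j^2 .$$
The test of $z$ therefore fails with $\Pr_x$-probability at most $Ce^{-c\lambda_j^2}$, with constants depending only on $N$. The sum over $j$ is at most $2C\sum_{i\ge3}i^{-c\lambda^2}$, which is at most $\delta$ for large $\lambda$.

If $x$ and all its ancestors pass, the search succeeds. Thus $\mathbb E[Z\mathbf 1_{\rm success}]\ge1-\delta$, and Cauchy–Schwarz gives part 1.

**Costs.** A node $z\in\mathcal T_j$ can pass only on the event $F_z=\{\|g(z)\|\le r_j(\lambda_j+\zeta_z)\}$. A ball of radius $u$ in $\mathbb R^N$ has standard Gaussian measure at most $u^N$. Hence
$$\Pr[F_z]\le C(\lambda_jr_j)^N,\qquad\mathbb E\big[\|g(z)\|^2\mathbf 1_{F_z}\big]\le C(\lambda_jr_j)^{N+2}.\tag{4}$$
A child $x$ of $z$ is tested only on $F_z$. Moreover,
$$\mathbb E\big[\|g(x)\|^2\mid g(z),\zeta_z\big]\le\|g(z)\|^2+N(13r_j)^2 .$$
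Its expected loss is therefore at most $Cs_{j+1}(\lambda_jr_j)^{N+2}$. A root has expected loss $Ns_0$.

Summing over nodes gives parts 2 and 3, since $s_j\le Cr_j^{-2-\beta}$ and $\lambda_j\asymp\lambda_{j+1}$. Summing (4) over leaves gives part 4, since $\lambda_n$ is a constant. ∎

## Appendix B Proof of Theorem 3 (Sparse Trees)

Put $m_j=10^{-jN}/a_j$. Then $m_0=1$ and
$$(r_i/r_j)^Q\le m_i/m_j\le(r_i/r_j)^{1/2}\qquad\text{for }i\ge j.\tag{5}$$

**A hierarchy of nets.** Let $X_j$ be a maximal $r_j$-separated subset of $(\mathbb R^D,d)$, with $0\in X_0$. Balls of radius less than 1 are compact, so each contains finitely many points of $X_j$. Attach each point of $X_{j+1}$ to a nearest point of $X_j$. The descendants of $z\in X_j$ then lie within $\frac{10}9r_j$ of $z$. Call the points of $X_n$ leaves, and regard each node as lying below itself. We have
$$B(z,r_j/5)\subset\bigcup_{\text{leaves }x\text{ below }z}B(x,r_n).\tag{6}$$
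This is clear for $j=n$. For $j<n$, a point of $B(z,r_j/5)$ is within $r_n$ of a leaf $x$ with $d(x,z)\le0.3r_j$. The ancestor of $x$ at depth $j+1$ is within $(0.3+\frac19)r_j<r_j/2$ of $z$, and so is attached to $z$.

**Selecting leaves.** Explore the finite tree below $0\in X_0$ depth first, building a measure $\mu$ by three rules.

- On reaching a node $z$ of depth $j$, *skip* it and its descendants if currently $\mu(B(z,4r_j))\ge m_j$.
- On reaching a leaf that is not skipped, *select* it and give it mass $m_n$.
- When the mass below a node of depth $j$ reaches $m_j$, declare the node *full* and abandon its unexplored descendants.

Selected leaves are full, and the mass below a node of depth $j$ is at most $2m_j$. Call a node *heavy* if it is full or triggered the first rule. A heavy node $z$ of depth $j$ has $\mu(B(z,4r_j))\ge m_j$.

**Upper bound on mass.** For all $x$ and $j$,
$$\mu(B(x,r_j))\le3m_j.\tag{7}$$
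To see this, let $z$ be the last node of depth $j$ to contribute a leaf to this ball. The ball lies in $B(z,4r_j)$, so its mass was less than $m_j$ when $z$ was reached. The node $z$ added at most $2m_j$.

**Lower bound on mass.** Call a node $z$ of depth $j$ *complete* if every leaf below $z$ lies below a heavy node that is itself below $z$. We claim that then
$$\mu(B(z,6r_j))\ge m_j/(60^QA).\tag{8}$$
Let $z_l$ be these heavy nodes, with depths $i_l\ge j$. The balls $B(z_l,4r_{i_l})$ lie in $B(z,6r_j)$, and by (6) they cover $B(z,r_j/5)$. Vitali's lemma gives a disjoint subfamily whose triples still cover $B(z,r_j/5)$.

If some member has $12r_{i_l}\ge r_j/5$, then (8) follows from (5). Otherwise, summing over the subfamily and using (2) and (5),
$$1\le\sum_l\frac{V(12r_{i_l})}{V(r_j/5)}\le60^QA\sum_l\frac{m_{i_l}}{m_j}\le60^QA\,\frac{\mu(B(z,6r_j))}{m_j}.$$
This proves (8). The root is complete, so the total mass lies between $(60^QA)^{-1}$ and $2$.

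**The tree.** Call a node *occupied* if a selected leaf lies below it. An occupied node of depth $j$ is complete unless its exploration was interrupted by a strict ancestor becoming full. Each full node interrupts at most one node of depth $j$, and at most $2/m_i$ nodes of depth $i$ are full. By (5), at most $\sum_{i<j}2/m_i\le C/m_j$ occupied nodes of depth $j$ are incomplete.

Among the complete occupied nodes of depth $j$, take a maximal family with mutual distances greater than $12r_j$. By (8) it has at most $C/m_j$ members. For $j<n$, let $\mathcal T_j$ consist of this family and the incomplete occupied nodes. Let $\mathcal T_n$ be the set of selected leaves. Then $|\mathcal T_j|\le C/m_j$ for all $j$.

Every occupied node of depth $j$ is within $12r_j$ of $\mathcal T_j$. So every point of $\mathcal T_{j+1}$ is within $13r_j$ of $\mathcal T_j$, which defines the parent map.

Finally, let $w$ be $\mu$ normalized. Group pairs of leaves by distance and use (7) to get
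$$\mathcal E\le C\sum_jm_jr_j^{-N}\le C\sum_j1/a_j.\qquad∎$$

## Appendix C Proof of Theorem 8 (Matérn Lower Bound)

An algorithm with exact observations can simulate both noisy models. The inequalities in the next two lemmas are linear in expectations, so it suffices to prove them for deterministic algorithms.

The paths of $g$ are continuous, and $\mathbb E(g_1(h)-g_1(0))^2\le C|h|^{2\alpha}$. The RKHS $H$ of $k$ is the Sobolev space $H^s(\mathbb R^D)$ with $s=\nu+D/2$, up to equivalence of norms. Note that $N>D/\alpha$ implies $N\ge2$.

Write $B_2$ for open Euclidean balls. Let $M$ be the number of unit lattice cubes containing a query. Let $M_\varepsilon$ be the number containing a query with $\|g(x_t)\|\le\varepsilon$. Put $W_u=\bigcup_tB_2(x_t,u)$, so that $|W_3|\le CM$.

**Lemma 10 (No selection of large increments).** *For every $h\in\mathbb R^D$,*
$$\mathbb E\int_{W_3}\|g(y+h)-g(y)\|^N\,dy\le C|h|^{\alpha N}\,\mathbb EM .$$

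*Proof.* It suffices to treat one component. Let $X_y=g_i(y+h)-g_i(y)$, with variance $v^2$. Its representer in $H$ is $\psi_y=\psi(\cdot-y)$, where $\psi=k(\cdot-h)-k$ and $\|\psi\|_H=v$.

Let $\mathcal F_t$ be the history. Given $\mathcal F_T$, the set $W_3$ is fixed and $X_y-\mathbb E[X_y\mid\mathcal F_T]$ is centered Gaussian with variance at most $v^2$. This part contributes at most $Cv^N\mathbb EM$.

Let $P$ be the orthogonal projection of $H$ onto the span of the functions $k(\cdot-x_t)$, $t\le T$. The martingale $S_t=\mathbb E[X_y\mid\mathcal F_t]$ has conditionally Gaussian increments and predictable quadratic variation $\langle S\rangle_T=\|P\psi_y\|_H^2\le v^2$. The Burkholder–Rosenthal inequality (Burkholder, 1973) states that
$$\mathbb E|S_T|^N\le C\,\mathbb E\langle S\rangle_T^{N/2}+C\sum_t\mathbb E|S_t-S_{t-1}|^N .$$
For conditionally Gaussian increments, the second term is at most a multiple of the first. Hence $\mathbb E|S_T|^N\le Cv^{N-2}\,\mathbb E\|P\psi_y\|_H^2$.

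It remains to show that $\int\|P\psi_y\|_H^2\,dy\le CMv^2$ for every set of queries. Mollifying an indicator gives a smooth compactly supported $\chi$, equal to 1 on the visited cubes, with $\|\chi\|_{H^s}^2\le CM$. The functions $\chi\psi_y$ and $\psi_y$ agree at the queries, so $\|P\psi_y\|_H=\|P(\chi\psi_y)\|_H\le\|\chi\psi_y\|_H$. Plancherel's theorem in $y$ gives
$$\int\|\chi\psi_y\|_H^2\,dy\le C\iint|\hat\chi(\omega-\omega')|^2|\hat\psi(\omega')|^2(1+|\omega|^2)^s\,d\omega\,d\omega'\le C\|\chi\|_{H^s}^2\|\psi\|_{H^s}^2 .$$
The last step uses $1+|\omega|^2\le2(1+|\omega-\omega'|^2)(1+|\omega'|^2)$. ∎

**Lemma 11.** *For $0<\varepsilon\le1$, $\ \mathbb EM_\varepsilon\le C\varepsilon^\kappa\,\mathbb EM$.*

*Proof.* Let $\rho=\varepsilon^{1/\alpha}$, and let $O(x)$ be the diameter of $g(B_2(x,\rho))$. Fix $\gamma\in(D/N,\alpha)$. The fractional Morrey inequality (Di Nezza et al., 2012, Theorem 8.2, applied after subtracting the mean and rescaling) gives
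$$O(x)^N\le C\rho^{\gamma N-D}\iint_{B_2(x,\rho)^2}\frac{\|g(y)-g(z)\|^N}{|y-z|^{D+\gamma N}}\,dy\,dz .$$
Integrating over $x\in W_2$ and applying Lemma 10,
$$\mathbb E\int_{W_2}O(x)^Ndx\le C\rho^{\gamma N}\,\mathbb EM\int_{|h|\le2\rho}|h|^{(\alpha-\gamma)N-D}dh\le C\varepsilon^N\,\mathbb EM.\tag{9}$$

If $\|g(x_t)\|\le\varepsilon$, then $\|g(x)\|\le\varepsilon+O(x)$ for all $x\in B_2(x_t,\rho)$. Choose one such query in each cube counted by $M_\varepsilon$. The corresponding balls have bounded overlap, so
$$c\rho^D\,\mathbb EM_\varepsilon\le\int\Pr\big[x\in W_2,\ \|g(x)\|\le\varepsilon+O(x)\big]\,dx.\tag{10}$$

Fix $x$. Let $\varphi\in H$ be a translate of a fixed smooth function, equal to 1 on $B_2(x,1)$ and supported in $B_2(x,2)$. Decompose $g=\xi\varphi/\|\varphi\|_H+g^\perp$, where $\xi\sim\mathcal N(0,I_N)$ is independent of $g^\perp$.

The algorithm observes only $g^\perp$ before it first enters $B_2(x,2)$, so the event $\{x\in W_2\}$ depends only on $g^\perp$. The same is true of $O(x)$, because $\varphi$ is constant on $B_2(x,\rho)$. Integrating out $\xi$ bounds the probability in (10) by $C\,\mathbb E[\mathbf 1_{x\in W_2}(\varepsilon+O(x))^N]$. With (9), this gives $\mathbb EM_\varepsilon\le C\rho^{-D}\varepsilon^N\mathbb EM$. ∎

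**Conclusion.** The second claim of Theorem 8 follows from Lemma 11 and $M\le T$.

For the first, fix $\varepsilon_0\le1$ with $C\varepsilon_0^\kappa\le\frac12$. Since $R_T\ge\varepsilon_0^2(M-M_{\varepsilon_0})$, we have $\mathbb EM\le2\varepsilon_0^{-2}\,\mathbb ER_T$. Now let $\varepsilon=T^{-1/(\kappa+2)}$. If $\Pr[M_\varepsilon\ge1]\ge\frac12$, Lemma 11 gives $\mathbb ER_T\ge c\varepsilon^{-\kappa}$. Otherwise $\mathbb ER_T\ge T\varepsilon^2/2$. Both have order $T^{\kappa/(\kappa+2)}$. ∎

## Appendix D Proof of Theorem 9 (Critical Case)

We may assume $\mathbb ER_T\le\log^2T$. Consider the dyadic lengths $\ell\in[T^{-1/100},\frac14]$, whose number has order $\log T$. For $I=[a,a+\ell)$ with $a\in\ell\mathbb Z$, put $I^+=[a-\ell,a+3\ell]$. Let $\tau_I$ be the time of the $(1/\ell)$-th query in $I^+$. Call $I$ *explored* if $\tau_I\le T$, and let $K_\ell$ be the number of explored intervals of length $\ell$. The theorem follows from
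$$\mathbb ER_T\ge c\sum_\ell\mathbb EK_\ell\qquad\text{and}\qquad\mathbb EK_\ell\ge c\log T.\tag{11}$$

Given $g$ outside $(x-\ell,x+\ell)$, each component has variance $\tanh\ell$ at $x$, and at most $\ell$ throughout this interval. So (1) yields:

> (∗) If at most $1/\ell$ noisy observations lie in $(x-\ell,x+\ell)$, the posterior variance at $x$ is at least $c\ell$, even when values of $g$ outside this interval are also revealed.

**The first bound in (11).** Let $\sigma_{t-1}^2$ be the posterior variance and $\mathbf K$ the covariance matrix of the queries. Then
$$\mathbb ER_T\ge\mathbb E\sum_t\sigma_{t-1}^2(x_t)\ge\eta^2\,\mathbb E\sum_t\log\big(1+\eta^{-2}\sigma_{t-1}^2(x_t)\big)=\eta^2\,\mathbb E\log\det(\mathbf I+\eta^{-2}\mathbf K).$$
The determinant does not depend on the order of the queries, so we may reorder them.

Go through the scales from coarse to fine. At scale $\ell$, choose at least $K_\ell/9$ explored intervals whose sets $I^+$ are more than $4\ell$ apart. In each chosen $I^+$, list $1/(2\ell)$ queries not yet listed.

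A window of length $4\ell$ meets at most one chosen set at each scale $\ell'\ge\ell$. It therefore contains at most $1/(2\ell)$ queries listed at coarser scales, so the listing is possible. It also contains at most $1/\ell$ listed queries once scale $\ell$ is finished. By (∗), each query listed at scale $\ell$ contributes at least $c\ell$ to the log-determinant. The remaining queries contribute nonnegative terms, which proves the bound.

**Some explored interval contains a near-zero.** Fix $\ell$ and put $\varepsilon=T^{-1/4}$. The expected number of queries with $\|g(x_t)\|>\varepsilon$ is at most $\sqrt T\log^2T$. By (∗), the expected number of queries $x_t$ whose interval $I$ has $\tau_I\ge t$ is at most $C\ell^{-1}\log^2T$. Both are $o(T)$. So with probability $1-o(1)$, some explored interval contains a query with $\|g(x_t)\|\le\varepsilon$.

Call $I$ *tame* if $g(a+3\ell)$ and all observations up to time $\tau_I$ have norm at most $T^{1/100}$. With probability $1-o(1)$, every explored interval containing a query is tame. Indeed, $\max_t\|g(x_t)\|\le\sqrt{R_T}$. Given the history and the exact values at all queries, $g(x)$ is Gaussian with component variances at most 1. By the Markov property, its mean has norm at most $\max_t\|g(x_t)\|$. Now use Markov's inequality for $R_T$, and a union bound over the $T$ noises and at most $T$ endpoints.

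**Each explored interval is unlikely to contain one.** Condition on the history up to $\tau_I\le T$ and on $g(a+3\ell)$, and suppose $I$ is tame. We show that $\min_{\bar I}\|g\|\le\varepsilon$ has conditional probability at most $C/\log T$. Summing over $I$ then gives $1-o(1)\le C\,\mathbb EK_\ell/\log T$, which is the second bound in (11).

The conditional law is that of a pinned Ornstein–Uhlenbeck process, reweighted by finitely many one-point factors. It is Gaussian and strong Markov. Let $\Theta$ be the measure of $\{x\in[a,a+2\ell]:\|g(x)\|\le\varepsilon\}$. By (∗) and $N=2$, its conditional mean is at most $C\varepsilon^2$.

Suppose $g(x)=v$ with $x\in\bar I$ and $\|v\|\le\varepsilon$, and let $0<s\le\ell$. The law of $g(x+s)$ is obtained from $\mathcal N(e^{-s}v,(1-e^{-2s})I_2)$ by conditioning on $g(a+3\ell)$ and on at most $1/\ell$ noisy observations in $(x,a+3\ell]$.

For one component, the covariance matrix of these data given $g(x)$ has least eigenvalue at least $c\ell^2$. To see this, take a linear combination with standard deviation $\sigma$, coefficient vector $u$ on the noisy observations, and coefficient $u_0$ on the endpoint. The noise gives $\sigma\ge\eta|u|$. The triangle inequality gives $\sigma\ge c\sqrt\ell\,|u_0|-|u|/\sqrt\ell$. Hence $|u|+|u_0|\le C\sigma/\ell$.

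Given $g(x)$, the covariance of $g_i(x+s)$ with each datum is at most $2s$ in absolute value. The Gaussian conditioning formula therefore moves the mean by at most $Cs\ell^{-3}T^{1/100}$, and lowers the variance by at most $Cs^2\ell^{-3}$.

For $\varepsilon^2\le s\le T^{-1/10}$ and large $T$, the mean thus has norm at most $2\sqrt s$, and the variance lies in $[s,2s]$. It follows that $\|g(x+s)\|\le\varepsilon$ with probability at least $c\varepsilon^2/s$. Integrate over $s$ and apply the strong Markov property at the first point of $\bar I$ where $\|g\|\le\varepsilon$. Under the conditional law,
$$c\,\varepsilon^2\log T\cdot\Pr\Big[\min_{\bar I}\|g\|\le\varepsilon\Big]\le\mathbb E\Theta\le C\varepsilon^2 .$$
This proves (11) and the theorem. ∎
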